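# A Frozen Model Is Almost Minimax Optimal for Equitable Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online-within-online fair multi-task learning serves $K$ users with one model, which an outer loop initializes in each round and an inner loop retrains in each slot. This paper determines what the inner loop can achieve under proportional fairness when the tasks are arbitrary. Let $\lambda$ be the diameter of the set of fairest models relative to the model space, and let $\rho$ be the ratio of the largest to the smallest utility. On a box, a model that stays frozen within each round has regret at most $K\log(1+\lambda)$. We prove that every algorithm has regret at least $(K-1)\log(1+\lambda)-o(1)$ as $\rho\to\infty$, however long and numerous the rounds are. This holds even for a model with a single parameter. For such models and many users we also find the second-order term: the best inner loop gains $\Theta(\log\log\rho/\log\rho)$ per user.

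**Index Terms**—Multi-Task Learning, Fairness, Minimax Regret.

## I. Introduction

**Motivation.** An AI-enabled radio access network can save edge resources by serving all its users with one shared model. The users' tasks change over time and may conflict, so the model must be kept fair while it is in use. Raptis, Aslan and Iosifidis [1] cast this as an Online-Within-Online (OWO) problem with $T$ rounds of $m$ slots, where fairness is measured on the utilities accumulated in each round. Their Theorem 1 bounds the regret of the algorithm OWO-FMTL by $\mathcal O(D_\Theta^\star/\sqrt m)$ for large $T$. Here $D_\Theta^\star$ is the diameter of the set of fairest models.

The model of [1] allows arbitrary tasks, and the theorem states no restriction on them. Its proof, however, discards a residual term by invoking a perturbation condition from [2], and notes that the regret cannot vanish otherwise. This leaves open how large the regret must be on arbitrary tasks, how it depends on task similarity, and which of the two loops reduces it.

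*We answer these questions for proportional fairness: as the utility range grows, the best inner loop saves at most one user's share of the worst-case regret.*

**Related Work.** For one user, the rate $D_\Theta^\star/\sqrt m$ is optimal [3]. For several users, Si Salem et al. [2] show that vanishing regret is impossible, with a two-sequence argument of the kind used in [4]. They do not determine the minimax value. Sinha et al. [5] obtain the approximation factor $(1-\alpha)^{-(1-\alpha)}$ for $\alpha$-fairness with $\alpha<1$, and a lower bound that does not match it. Proportional fairness ($\alpha=1$) lies outside that range. When welfare is evaluated separately in each slot, vanishing regret is possible with full information [6].

Strong lower bounds for Nash welfare are known in online allocation [7]–[10], and water-filling is exactly minimax optimal in one such model [11]. There the benchmark takes a new decision for every item. Our benchmark must use one model for the whole round, and that model may be a single number, so these bounds do not transfer.

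We borrow geometrically growing utilities from [7], [10]. Random walks have served as adversaries in other problems, e.g., [12]. The case $\lambda=1$ of our Lemma 1 is the known fact that the midpoint of a public decision secures half of the optimal Nash welfare [13]. Our outer loop is the exponential weighting method of [14], [15].

**Contributions.** The main difficulty is to mislead the learner about a single bit, the direction of the fairest model, while almost all users come to agree on it. We do so by changing the users' preferences along a time-reversed random walk.

In summary, this work *(i)* determines the large-range minimax regret to within one user, as an explicit function of task similarity; *(ii)* attains it with an outer loop alone; *(iii)* gives an inner loop whose gain matches the lower bound's error term for one-parameter models; and *(iv)* shows that the regret is linear in $\lambda$ for every $\alpha>0$ and every fixed utility range.

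## II. System Model and Problem Statement

**Model.** The model space $\Theta\subset\mathbb R^d$ is compact and convex, has non-empty interior, and satisfies $\Theta=-\Theta$. Examples are balls and the box used in the experiments of [1]. In slot $i\le m$ of round $t\le T$, the learner picks $\theta_{ti}\in\Theta$. It then observes continuous concave utilities $u_{tik}:\Theta\to[a,b]$, one per user $k\le K$. We assume $0<a<b$ and set $\rho=b/a$.

The fairness function is $F_\alpha(u)=\sum_k(u_k^{1-\alpha}-1)/(1-\alpha)$, with $F_1(u)=\sum_k\log u_k$. The round-average fairness regret of [1] is

$$\mathcal R_T=\frac1T\sum_{t=1}^T\left[\max_{\theta\in\Theta}F_\alpha\Big(\frac1m\sum_{i=1}^m u_{ti}(\theta)\Big)-F_\alpha\Big(\frac1m\sum_{i=1}^m u_{ti}(\theta_{ti})\Big)\right].\tag{1}$$

Fix a compact convex set $\Theta^\star\subseteq\Theta$ with at least two points. A task sequence is *admissible* if every round has a maximizer in $\Theta^\star$. Let $\|\cdot\|_\Theta$ be the norm with unit ball $\Theta$. We measure task similarity by

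$$\lambda=\tfrac12\max_{\theta,\theta'\in\Theta^\star}\|\theta-\theta'\|_\Theta\in(0,1].$$

For an interval or a Euclidean ball, $\lambda$ is the ratio $D_\Theta^\star/D_\Theta$ of [1]. Our upper bounds assume that

$$\Theta^\star\subseteq\bar\theta+\lambda\Theta\quad\text{for some }\bar\theta\in\mathbb R^d.\tag{2}$$

If $\Theta$ is a box, this holds for every $\Theta^\star$, with $\bar\theta$ the center of its bounding box. For general $\Theta$, it holds whenever $\Theta^\star$ has a center of symmetry. The lower bounds do not need (2).

**Problem Statement.** We study the minimax regret

$$\mathcal V=\inf_{\text{learners}}\ \sup_{\text{admissible sequences}}\ \mathbb E\,\mathcal R_T .$$

The learner may randomize and knows all parameters, including $\Theta^\star$. We take $\alpha=1$ except in Proposition 1. The lower bounds hold for a fixed $\rho$ and all sufficiently large $m$, so they cannot rely on one slot outweighing the rest of a round.

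## III. Limits of OWO Fair Learning

We first identify a good frozen model. We then construct tasks on which retraining barely helps, and an inner loop that collects the remaining gain.

**Frozen Models.** Set $x^\circ=\bar\theta/(1+\lambda)$.

**Lemma 1.** *Under (2), $x^\circ\in\Theta$, and every concave $u\ge0$ on $\Theta$ satisfies $u(\theta)\le(1+\lambda)u(x^\circ)$ for all $\theta\in\Theta^\star$.*

*Proof.* Write $\theta=\bar\theta+\lambda y$ with $y\in\Theta$. Then $x^\circ=(\theta+\lambda(-y))/(1+\lambda)$ and $-y\in\Theta$. Apply concavity and $u(-y)\ge0$. ∎

An outer loop can compete with $x^\circ$ without knowing $\Theta^\star$. Let $\Gamma_t(\theta)=\prod_k\big(\frac1m\sum_i u_{tik}(\theta)\big)^{1/K}$ and $W_t=\prod_{s\le t}\Gamma_s$, with $W_0=1$. In every slot of round $t$, play

$$x_t=\frac{\int_\Theta\theta\,W_{t-1}(\theta)\,d\theta}{\int_\Theta W_{t-1}(\theta)\,d\theta}.\tag{3}$$

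**Adversary Construction.** Choose $\theta^+,\theta^-\in\Theta^\star$ with $\|\theta^+-\theta^-\|_\Theta=2\lambda$. A norming functional of their difference gives an affine map $z:\Theta\to[0,1]$ with $z(0)=1/2$, $z(\theta^-)=p$ and $z(\theta^+)=q=p+\lambda$. Define

$$v_+=\min\Big\{\frac zq,1\Big\},\quad v_-=\min\Big\{\frac{1-z}{1-p},1\Big\},\quad \kappa_+=\frac q{1+\lambda},\quad\kappa_-=\frac{1-p}{1+\lambda}.$$

Then $v_\pm(\theta^\pm)=1$, $\kappa_++\kappa_-=1$, and

$$\kappa_+v_+(\theta)+\kappa_-v_-(\theta)\le\frac1{1+\lambda}\qquad\text{for all }\theta\in\Theta.\tag{4}$$

Fix integers $J,n\ge1$ and $N\ge2$, a number $\epsilon\in(0,1]$, and $M=1+1/\epsilon$, such that

$$m\ge N,\qquad\rho\ge3NM^{n+1}.\tag{5}$$

Take disjoint, possibly empty, groups of users $G_0,\dots,G_J$ with sizes $g_0,\dots,g_J$. A round starts with $N$ *phases* of $B=\lfloor m/N\rfloor$ slots each.

Every utility equals the constant $a$, except during *bursts*. A burst lasts one phase and has a shape $v\in\{v_+,v_-,1\}$. During a group's $c$-th burst, its members have utility $a+A_cv$, where

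$$A_c=2aNM^{\min\{c,n+1\}}.$$

Until the exponent reaches its cap, each burst outweighs everything the group received before. Each round is drawn independently as follows.

1. Draw a sign $\sigma$ with $\mathbb P(\sigma=\pm)=\kappa_\pm$.
2. Run a walk $Y_0,Y_1,\dots$ on $\{1,\dots,J\}$, from $J$ if $\sigma=+$ and from $1$ otherwise. It moves by $\pm1$ with equal probabilities, and stays put if the move would leave the set.
3. Independently draw $\tau$ with $\mathbb P(\tau=s)=\psi(s)^2$. Here $\psi(s)=\sqrt{2/N}\sin(\pi s/N)$ for $0\le s\le N$, and $\psi=0$ elsewhere on $\mathbb Z$.
4. Give phase $s\le\tau$ the *level* $Y_{\tau-s}$. At level $j$, group $G_{j-1}$ has a $v_+$ burst and group $G_j$ has a $v_-$ burst.
5. In phase $\tau+1$, give a burst of shape $1$ to $G_J$ if $\sigma=+$, and to $G_0$ otherwise.

By (5), all utilities lie in $[a,b]$. Clipping $z$ to $[p,q]$ decreases no utility. Hence the segment $[\theta^-,\theta^+]\subseteq\Theta^\star$ contains a maximizer, and the sequence is admissible.

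The last phase at level $j$ determines one group's utility. Read backwards from that phase, the history is a fresh walk started at $j$, whatever $\sigma$ is. Only the elapsed time carries information about $\sigma$, and the smooth law of $\tau$ makes that information small.

**Offset Algorithm.** For $d=1$, identify $\Theta$ with $[0,1]$ through $z$. Then $\Theta^\star=[p,q]$ and $x^\circ=\kappa_+$. With $h=\lambda^2/4$, define the *slack* of a utility in direction $\sigma$ by

$$e^\sigma(u)=(1+h/\kappa_\sigma)\,u(x^\circ)-u(x^\circ+\sigma h).$$

Lemma 1 can be nearly tight only when the slack is small. Algorithm 1 labels each user with the last direction in which its accumulated slack was small. The number of $+$ labels selects an offset from a sorted list $\phi_1\le\dots\le\phi_K$. The parameters are

$$Q=\lfloor K/4\rfloor,\quad\eta=\frac h{(\log\rho)^{1/4}},\quad n_\rho=1+\frac{4\log(2\rho^2)}{\log\log\rho},\quad\beta=\frac\lambda{256\,n_\rho}.$$

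> **Algorithm 1: Sorted offsets (one round)**
>
> 1. Label $2Q$ users $+$ and the others $-$. Let $\nu$ denote the current number of $+$ labels. Set $\phi=0$.
> 2. Add a fictitious slot $0$ with $u_{0k}\equiv am/\rho$. Maintain $C_k=\sum_iu_{ik}(x^\circ)$ and $E_k^\pm=\sum_ie^\pm(u_{ik})$ over the slots seen so far, including slot $0$.
> 3. In each slot, play $x^\circ+\phi_{\max\{\nu,1\}}$ and update the sums. Then examine each user $k$ once:
>    - If its label is $-\sigma$ and $E_k^\sigma\le\eta C_k$, flip the label to $\sigma$.
>    - *Raise.* If this moves $\nu$ from $j-1$ to $j$, with $Q<j\le3Q$, set $\phi_l\leftarrow\max\{\phi_l,w\}$ for all $l\ge j$. Choose $w$ so that $\sum_l\phi_l$ grows by $\beta$.
>    - *Lower.* If this moves $\nu$ from $j$ to $j-1$, with $Q<j\le3Q$, set $\phi_l\leftarrow\min\{\phi_l,w\}$ for all $l\le j$. Choose $w$ so that $\sum_l\phi_l$ drops by $\beta$.

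**Complexity and Performance Analysis.** Rule (3) computes the mean of a log-concave density once per round and performs no training within it. Algorithm 1 stores $\mathcal O(K)$ numbers and reads three utility values per user and slot. The following theorems are proved in the appendix.

**Theorem 1.** *For all $\Theta$, $\Theta^\star$ and $T\ge1$, the following hold.*

*(i) For every $K\ge2$ and $\varepsilon>0$ there are $\rho_0,m_0$, depending only on $K$ and $\varepsilon$, such that for all $\rho\ge\rho_0$ and $m\ge m_0$,*

$$\mathcal V\ge(K-1)\log(1+\lambda)-\varepsilon .$$

*(ii) There are absolute constants $c_1,\rho_1$ such that for all $\rho\ge\rho_1$, $K\ge\log^3\rho$ and $m\ge\log^2\rho$,*

$$\mathcal V\ge K\Big[\log(1+\lambda)-c_1\frac{\log\log\rho}{\log\rho}\Big].$$

*Both bounds remain valid if the learner sees each slot's utilities before acting.*

**Theorem 2.** *Under (2), playing $x^\circ$ gives $\mathcal V\le K\log(1+\lambda)$. Without knowing $\Theta^\star$, $a$ or $b$, rule (3) achieves*

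$$\mathcal R_T\le K\Big[\log(1+\lambda)+\frac{1+d\log(T+1)}T\Big].$$

**Theorem 3.** *There is an absolute constant $c_2>0$ such that, for $d=1$, $K\ge4$, $m\ge\rho^2$ and $\rho$ large enough in terms of $\lambda$, Algorithm 1 achieves*

$$\mathcal R_T\le K\Big[\log(1+\lambda)-c_2\lambda\frac{\log\log\rho}{\log\rho}\Big].$$

For $d=1$, fixed $\lambda$, $K\ge\log^3\rho$ and $m\ge\rho^2$, we therefore have, as $\rho\to\infty$,

$$\frac{\mathcal V}K=\log\Big(1+\frac{D_\Theta^\star}{D_\Theta}\Big)-\Theta\Big(\frac{\log\log\rho}{\log\rho}\Big).$$

The hard tasks are simple. The rounds are i.i.d. from a known distribution. The number of utility changes per round and the Lipschitz constants are bounded independently of $m$. The losses are scaled hinge losses plus constants, and are affine when $\lambda=1$.

## IV. Performance Evaluation

We compare the results analytically with the guarantees of [1].

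**Moderate Utility Ranges.** The exact constant in Theorem 1 requires a large $\rho$. Linear dependence on $\lambda$ does not, as a quantitative form of the argument of [2], [4] shows.

**Proposition 1.** *Let $\alpha>0$, $K,m\ge2$ and $\Delta=b-a$. Under (2),*

$$\Big\lfloor\frac K2\Big\rfloor\frac{\lambda\Delta}{12}\Big[\Big(a+\frac\Delta4\Big)^{-\alpha}-\Big(a+\frac\Delta2\Big)^{-\alpha}\Big]\le\mathcal V\le K\lambda\max_{u\in[a,b]}\frac{u-a}{u^\alpha}.$$

For the values $K=2$, $\alpha=1$ and $[a,b]=[1,3.3]$ used in [1], this gives $0.03\lambda\le\mathcal V\le1.4\lambda$ for all $T$ and $m\ge2$. Thus no algorithm meets the bound of [1, Th. 1] on arbitrary tasks. The factor $D_\Theta^\star$ survives, while the factor $1/\sqrt m$ is lost.

**Value of the Outer Loop.** Consider a learner that restarts in every round and does not know $\Theta^\star$. Theorem 1(i), applied with $\Theta^\star=\Theta$, supplies a round on which it loses at least $(K-1)\log2-\varepsilon$ in expectation. Repeating this round gives the same regret on identical tasks. Rule (3) instead pays at most $K\log(1+\lambda)\le K\lambda$ as $T\to\infty$. The improvement of order $D_\Theta/D_\Theta^\star$ reported in [1] therefore persists in this regime, and the outer loop alone delivers it.

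## V. Conclusions and Future Work

For arbitrary tasks with a wide utility range, the best proportional-fairness regret is $K\log(1+\lambda)$, up to one user's share. In this regime, a substantially better guarantee for within-round training requires assumptions on the tasks. We have not determined the exact value for fixed $K$, the second-order term for $d>1$, or the value when (2) or the symmetry of $\Theta$ fails.

## VI. Appendix

Except in the proof of Theorem 2, we consider one round and drop its index. We write $R$ for its regret and $L=\log(1+\lambda)$.

**Proof of Th. 1.** Condition on the learner's randomness and on the earlier rounds. It suffices to bound $\mathbb ER$ from below for a deterministic learner whose actions in phase $s$ depend only on the utilities of phases $1,\dots,s$. This includes learners that see the current slot.

*Step 1: the last bursts.* Let $H_j$ be the first time $Y$ hits $j$, and let $S_j=\tau-H_j$. If $S_j\ge1$, it is the last phase at level $j$.

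Suppose $\sigma=+$ and $1\le j\le J$. Group $G_{j-1}$ has bursts only at level $j$ and, if $j>1$, at level $j-1$. The walk hits $j$ first. So this group's last burst has shape $v_+$ and occurs in phase $S_j$; if $S_j\le0$, it has no burst. For $\sigma=-$ the same holds with $G_j$ and $v_-$. Put $g_j^+=g_{j-1}$ and $g_j^-=g_j$.

Let $\bar v_s^\pm$ be the average of $v_\pm(\theta_i)$ over phase $s$, and set

$$r_s^\pm=\frac{(1+\lambda)(\bar v_s^\pm+\epsilon)}{1+2\epsilon},\qquad Z=\sum_{j:\,S_j\ge1}g_j^\sigma\big(L-\log r_{S_j}^\sigma\big).$$

We have $0<r_s^\pm\le2$, and (4) gives $\kappa_+r_s^++\kappa_-r_s^-\le1$.

Let $\mathcal A$ be the event that no group has more than $n$ bursts in phases $1,\dots,\tau$. On $\mathcal A$, consider a user whose last burst is its $c$-th. Since $m\le2NB$, its baseline utility and earlier bursts total at most

$$2aNB(1+M+\dots+M^{c-1})\le\epsilon BA_c.$$

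The model $\theta^\sigma$ gives this user at least $BA_c$. Against $\theta^\sigma$, the user therefore contributes at least $-\log(\bar v_{S_j}^\sigma+\epsilon)$ if its last burst has shape $v_\sigma$, and at least $-\log(1+\epsilon)$ if it has shape $1$. Users without bursts contribute zero. Hence $R\ge Z-2\epsilon K$ on $\mathcal A$.

We always have $Z\le K\log(3/\epsilon)$. We also have $R\ge-K\log2$, because $v_\pm(0)\ge1/2$. Therefore

$$\mathbb ER\ge\mathbb EZ-2\epsilon K-K\log(6/\epsilon)\,\mathbb P(\mathcal A^c).\tag{6}$$

*Step 2: the elapsed time.* The walk needs $2l$ steps on average to go from $l$ to $l+1$. By symmetry, every expected hitting time is at most $J^2$. The inequality $H_j^2\le2\sum_{0\le l<H_j}(H_j-l)$ and the Markov property then give $\mathbb E[H_j^2\mid\sigma]\le2J^4$.

For $s\in\mathbb Z$, let

$$\omega_j^\sigma(s)=\mathbb P(S_j=s\mid\sigma)=\mathbb E[\psi(s+H_j)^2\mid\sigma].$$

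In $\ell_2(\mathbb Z)$ we have $\|\psi(\cdot+1)-\psi\|^2\le2\pi^2/N^2\le20/N^2$. The reverse triangle inequality in $L^2$, applied for each $s$, gives

$$\Big\|\sqrt{\omega_j^\sigma}-\psi\Big\|^2\le\mathbb E\big[\|\psi(\cdot+H_j)-\psi\|^2\mid\sigma\big]\le\zeta:=\frac{40J^4}{N^2}.\tag{7}$$

Since $\psi(s)=0$ for $s\le0$, this also gives $\mathbb P(S_j\le0\mid\sigma)\le\zeta$.

*Step 3: the learner's gain.* For $w_\pm\ge0$ and $r^\pm\in(0,2]$ with $\sum_\sigma\kappa_\sigma r^\sigma\le1$, we claim

$$\sum_\sigma\kappa_\sigma w_\sigma\log r^\sigma\le4\big(\sqrt{w_+}-\sqrt{w_-}\big)^2.\tag{8}$$

By symmetry assume $w_+\ge w_-$ and $w_+>0$. On $(0,2]$ we have $\log r\le r-1-(r-1)^2/4$. So the left side is at most

$$w_-\sum_\sigma\kappa_\sigma(r^\sigma-1)+\kappa_+\Big[(w_+-w_-)(r^+-1)-\frac{w_+}4(r^+-1)^2\Big]\le\frac{(w_+-w_-)^2}{w_+},$$

which implies (8).

Condition on $\sigma$ and on $S_j=s\ge1$. The levels of phases $s,s-1,\dots,1$ are $Y_{H_j},\dots,Y_{H_j+s-1}$. By the strong Markov property and the independence of $\tau$, they form a walk started at $j$. These levels determine the utilities through phase $s$, and hence the pair $(r_s^+,r_s^-)$. The conditional law of this pair is thus the same for both signs.

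Apply (8) under this law with $w_\sigma=g_j^\sigma\omega_j^\sigma(s)$, and sum over $s$ and $j$. Using (7),

$$\begin{aligned}\mathbb E\sum_{j:\,S_j\ge1}g_j^\sigma\log r_{S_j}^\sigma&\le4\sum_{j=1}^J\Big\|\sqrt{g_{j-1}\omega_j^+}-\sqrt{g_j\omega_j^-}\Big\|^2\\&\le8\sum_{j=1}^J\big(\sqrt{g_j}-\sqrt{g_{j-1}}\big)^2+32K\zeta .\end{aligned}$$

Together with (6), this yields

$$\begin{aligned}\mathcal V\ge{}&\Big(\sum_{j=0}^Jg_j-\max\{g_0,g_J\}\Big)L-8\sum_{j=1}^J\big(\sqrt{g_j}-\sqrt{g_{j-1}}\big)^2\\&-K\big[33\zeta+2\epsilon+\log(6/\epsilon)\,\mathbb P(\mathcal A^c)\big].\end{aligned}\tag{9}$$

*Step 4: part (i).* Take $J=K-1$, all $g_j=1$, and $n=N$. Then $\mathcal A$ always holds. Choose $N$ and $\epsilon$ so that $K(33\zeta+2\epsilon)\le\varepsilon$. Condition (5) defines $m_0$ and $\rho_0$, and (9) is the claim.

*Step 5: part (ii).* Take $N=J^3$, $\epsilon=J^{-2}$ and $n=6J^2$. Let $J$ be the largest integer with $3J^3(1+J^2)^{6J^2+1}\le\rho$. Then $J^2=\Theta(\log\rho/\log\log\rho)$. For large $\rho$ we have $J\ge2$, $m\ge N$ and $K\ge J^5$.

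Let $W=\sum_{j=0}^J\min\{j,J-j\}^2=\Theta(J^3)$, and set $g_j=\lfloor K/W\rfloor\min\{j,J-j\}^2$. Then $g_0=g_J=0$, and fewer than $W=\mathcal O(K/J^2)$ users are unassigned. The sum of squares in (9) is at most $JK/W=\mathcal O(K/J^2)$. Also $\zeta=40/J^2$.

It remains to bound $\mathbb P(\mathcal A^c)$. Fix a level $j$ and let $P$ be the walk's transition operator. Define $f$ by $f(1)=0$ and $f(l+1)-f(l)=2(\mathbf 1\{l\ge j\}-l/J)$. Its increments are at most $2$ in absolute value, and $Pf-f=\mathbf 1_{\{j\}}-1/J$. So the number of visits to $j$ before time $N$ equals

$$J^2+f(Y_N)-f(Y_0)+\sum_{l=0}^{N-1}\big(Pf(Y_l)-f(Y_{l+1})\big).$$

Here $|f(Y_N)-f(Y_0)|\le2J\le J^2$, and the sum is a martingale with increments bounded by $2$. By Azuma's inequality, the count exceeds $3J^2$ with probability at most $e^{-J/8}$. Each group has bursts at no more than two levels, so $\mathbb P(\mathcal A^c)\le Je^{-J/8}$. Thus (9) gives $\mathcal V\ge KL-\mathcal O(K/J^2)$. ∎

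**Proof of Th. 2.** The first claim is Lemma 1, summed over users. For the second we follow [14], [15]. Each $\Gamma_t$ is a geometric mean of positive concave functions, so it is concave. Jensen's inequality gives $\Gamma_t(x_t)\ge\int W_t/\int W_{t-1}$.

The set $(Tx^\circ+\Theta)/(T+1)\subseteq\Theta$ has relative volume $(T+1)^{-d}$. On it, $\Gamma_t\ge\frac T{T+1}\Gamma_t(x^\circ)$ for every $t$. Hence

$$\prod_t\Gamma_t(x_t)\ge\frac{\int_\Theta W_T}{\operatorname{vol}\Theta}\ge\frac{\prod_t\Gamma_t(x^\circ)}{e\,(T+1)^d}.$$

Take logarithms, multiply by $K/T$, and use the first claim. ∎

**Proof of Th. 3.** Set $\gamma=8\beta\sqrt{n_\rho}$. For fixed $\lambda$ and $\rho\to\infty$, we have $1/\rho\ll\beta\ll\gamma\ll\eta\ll h$. Note also that $\kappa_\pm\ge\lambda/2$ and $\Theta^\star=[x^\circ-\lambda\kappa_-,\,x^\circ+\lambda\kappa_+]$.

*Step 1: slack.* For concave $u\ge0$, the function

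$$\xi\mapsto(1+\xi/\kappa_\sigma)u(x^\circ)-u(x^\circ+\sigma\xi)$$

is convex, non-positive at $-\kappa_\sigma$, and zero at $0$. So it is non-positive for $\xi\le0$, and non-negative and non-decreasing for $\xi\ge0$. Its value at $h$ is $e^\sigma(u)$. Thus $e^\sigma(u)\ge0$, and

$$u(x^\circ+\sigma\xi)\ge(1+\xi/\kappa_\sigma)u(x^\circ)-(\gamma/h)\,e^\sigma(u)\quad\text{for }|\xi|\le\gamma,\tag{10}$$

$$u(x^\circ+\sigma\xi)\le(1+\lambda)u(x^\circ)-e^\sigma(u)\quad\text{for }h\le\xi\le\lambda\kappa_\sigma.\tag{11}$$

Concavity and $1/\kappa_++1/\kappa_-\ge4$ also give $e^+(u)+e^-(u)\ge4h\,u(x^\circ)$.

Consequently, a flip to $\sigma$ leaves $E_k^{-\sigma}\ge3hC_k$. After every slot, including slot $0$,

$$\text{a user labeled }-\sigma\text{ has }E_k^\sigma>\eta C_k.\tag{12}$$

Moreover, $C_k$ grows by a factor of at least $3h/\eta\ge(\log\rho)^{1/4}$ between consecutive flips of user $k$. Since $am/\rho\le C_k\le2bm$, each user flips at most $n_\rho$ times.

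*Step 2: the offsets stay small.* Both updates keep $\phi$ sorted and leave $\phi_j=w$. Let $\bar\nu$ be $\nu$ clipped to $[Q,3Q]$. Then

$$\sum_l\phi_l=\beta(\bar\nu-2Q).\tag{13}$$

Consider $\Phi=\|\phi\|_2^2-2\beta\sum_{l\le\bar\nu}\phi_l$, which starts at zero.

- A raise changes $\|\phi\|_2^2$ by at most $2\beta w$ and the partial sum by $w$. So $\Phi$ does not increase.
- A lowering changes $\|\phi\|_2^2$ by at most $-2\beta w$ and the partial sum by $-\beta-w$. So $\Phi$ increases by at most $2\beta^2$.

Hence $\Phi\le2\beta^2n_\rho K$. Since $2\beta\sum_{l\le\bar\nu}\phi_l\le\frac12\|\phi\|_2^2+2\beta^2K$, at all times

$$\|\phi\|_2^2\le8\beta^2n_\rho K.\tag{14}$$

The first $Q$ offsets are always equal to each other, and so are the last $Q$. As $\phi$ is sorted and $Q\ge K/8$, (14) gives $\|\phi\|_\infty\le\gamma$. In particular, all plays lie in $\Theta$.

*Step 3: matching users to offsets.* Let $\phi^{\rm f}$ be the final list and fix a sign $\sigma$. We construct a permutation $k\mapsto j(k)$ such that each user with final label $\sigma$ satisfies

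$$\sigma(\theta_i-x^\circ)\ge\sigma\phi^{\rm f}_{j(k)}\tag{15}$$

in every real slot after its last flip, or in every real slot if it never flips. Rank these users by the time of their last flip, with those that never flip first.

For $\sigma=+$, assign index $j$ to the user of rank $j$. From its last flip onward we have $\nu\ge j$. So $\phi_j$ is never raised again, and the played offset is at least $\phi_j\ge\phi_j^{\rm f}$.

For $\sigma=-$, assign index $j$ to the user of rank $K+1-j$. From its last flip onward we have $\nu\le j-1$. So $\phi_j$ is never lowered again, and the played offset is at most $\phi_j\le\phi_j^{\rm f}$.

Assign the remaining indices arbitrarily.

*Step 4: the regret.* Write a fairest model as $x^\circ+\sigma\xi$ with $0\le\xi\le\lambda\kappa_\sigma$.

Suppose first that $\xi<h$. By Step 1, each slot gives this model at most $(1+\lambda/2)u(x^\circ)$ and gives the learner at least $(1-2\gamma/\lambda)u(x^\circ)$. The claim follows for large $\rho$.

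Now let $\xi\ge h$. Using the final values of the sums, set

$$\delta_k=E_k^\sigma/C_k\in[0,3/2],\qquad y_k=\sigma\phi^{\rm f}_{j(k)}/\kappa_\sigma .$$

Let $X_k$ be the part of $C_k$ from slots not covered by (15), including slot $0$. We claim $X_k\le E_k^\sigma/\eta+C_k/\rho$. Note that $b\le am/\rho\le C_k/\rho$. There are three cases.

- If the final label is $-\sigma$, the claim follows from (12).
- If the label was always $\sigma$, only slot $0$ is uncovered.
- Otherwise, apply (12) one slot before the last flip, and add at most $b$ for the slot of the flip.

Let $U_k$ be the user's total utility under the algorithm. Summing (10) over the real slots gives, for large $\rho$,

$$\frac{U_k}{C_k}\ge1+y_k-\frac1\rho-\frac{2\gamma X_k}{\kappa_\sigma C_k}-\frac\gamma h\delta_k\ge1+y_k-\frac{\delta_k}8-\frac2\rho .$$

Both $|y_k|$ and $\delta_k/8+2/\rho$ are at most $1/4$. Hence $\log(U_k/C_k)\ge y_k-y_k^2-\delta_k/4-4/\rho$.

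By (11), the fairest model gives the user at most $(1+\lambda-\delta_k)C_k$, and $\log(1+\lambda-\delta_k)\le L-\delta_k/2$. Therefore

$$R\le KL+\frac{4K}\rho-\sum_k\Big(\frac{\delta_k}4+y_k-y_k^2\Big).\tag{16}$$

If $\sigma(\nu-2Q)\ge Q$ at the end of the round, (13) gives $\sum_ky_k\ge\beta K/(8\kappa_\sigma)$. By (14) and the choice of $\beta$, $\sum_ky_k^2\le\beta K/(16\kappa_\sigma)$. So the sum in (16) is at least $\beta K/16$.

Otherwise at least $Q$ users end with label $-\sigma$, and (12) gives $\sum_k\delta_k/4\ge\eta K/32$. Since $|y_k|\le2\gamma/\lambda\ll\eta$, the sum in (16) is again at least $\beta K/16$.

Thus $R\le K(L-\beta/16+4/\rho)$. The theorem follows from $n_\rho\sim8\log\rho/\log\log\rho$. ∎

**Proof of Prop. 1.** For the upper bound, play $x^\circ$ and apply Lemma 1 to the utilities minus $a$. A user with average utility $u$ gains at most $\lambda(u-a)$ under the fairest model. By concavity, it contributes at most $\lambda(u-a)u^{-\alpha}$ to the regret.

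For the lower bound, form $\lfloor K/2\rfloor$ pairs and give any remaining user a constant utility. In the first $\lfloor m/2\rfloor$ slots, the $+$ and $-$ members of each pair have utilities

$$a+\tfrac\Delta2\min\{z,q\}\qquad\text{and}\qquad a+\tfrac\Delta2\min\{1-z,1-p\}.$$

Then draw a uniform sign $\sigma$. In the remaining slots, member $\sigma$ receives $a$ and its partner receives $b$.

Clipping $z$ to $[p,q]$ decreases no utility. So the sequence is admissible, and we may assume that the learner's values of $z$ lie in $[p,q]$. Let $\bar z$ be their average over the first part. It is independent of $\sigma$.

Replacing the learner's plays by $\theta^\sigma$ transfers average utility of at least $\frac\Delta6|z(\theta^\sigma)-\bar z|$ within each pair. The expectation of this quantity is $\lambda\Delta/12$. The recipient's average stays at most $a+\Delta/4$, and the donor's stays at least $a+\Delta/2$. Comparing their marginal values $u^{-\alpha}$ gives the bound. ∎
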